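# Shallow Weighted-Sum Graph Networks Need Near-Linear Width for Every Balanced Property of Gaussian Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Puny, Ben-Hamu and Lipman showed that graph networks with random node features are universal in probability, and that adding Low-Rank Global Attention (LRGA) aligns them with the 2-FWL isomorphism test. Their constructions use very wide messages. We ask what survives with narrow messages.

Our inputs are weighted regular graphs on $n$ nodes with Gaussian weights. Our networks have $L$ layers, each of which aggregates $w$-dimensional messages by an edge-weighted sum. Random features, hidden dimension, attention rank and precision are unrestricted. We prove that: (i) for *every* invariant or equivariant target of norm at most one, such a network improves on the squared error of the best constant by at most $(CL\log^5 n)^L\,w/n$; (ii) consequently, at depth $o(\log n/\log\log n)$, predicting any balanced graph property with constant advantage takes width $n^{1-o(1)}$; and (iii) for every $c\ge1$, some balanced property is computed with high probability by an LRGA network of depth $O(c^2)$ and width at most $n/\log^c n$. So at every sufficiently large constant depth, nontrivial prediction begins at width $n/\mathrm{polylog}(n)$, while width $n$ already suffices for all targets.

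## 1 Introduction

A message-passing network with constant input features cannot tell apart two regular graphs of the same size and degree. A cheap remedy is to draw fresh random node features in each forward pass (Sato et al., 2021).

Puny et al. (2020) call this model a Random Graph Neural Network (RGNN). They prove that it is universal in probability on compact sets of real adjacency matrices, and that it is equivariant in expectation. They also prove that, with their LRGA module, it aligns with the 2-Folklore Weisfeiler-Lehman test (2-FWL).

Their universality and alignment proofs start by copying the adjacency matrix $A$ into the node features, as the product $AR$ with a random matrix $R$. In the universality proof, $R$ has on the order of $n^6\log n$ columns. The practical appeal of the model, however, rests on messages of small dimension.

One does not expect narrow networks to compute everything. The natural hope is that they compute a useful part of what 2-FWL computes. Lower bounds for particular problems, such as triangle detection, leave this hope intact.

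We show that it fails on a natural distribution of weighted regular graphs. If a shallow network aggregates by edge-weighted sums and has width $n^{1-\varepsilon}$, then it predicts **no** bounded target noticeably better than a constant does. The target may be a triangle statistic, a spectral statistic, any bit of the 2-FWL coloring, or a function designed for the network at hand. Global attention of any rank does not change this. The bound holds for all parameter values, so training data do not change it either.

The difficulty is that we know nothing about the target except its symmetry. There is no planted structure whose discovery we could track. We instead prove a variance inequality for adaptive linear measurements, and combine it with an induction on depth that runs many copies of the network in parallel. A construction then shows that the polylogarithmic loss in the bound cannot be removed.

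## 2 Related Work

**Random node features.** Universality results were given by Puny et al. (2020), by Abboud et al. (2021) for unweighted graphs, and by Gonon et al. (2026) for measurable targets with edge features. Nerem et al. (2026) construct a target that uniformly Lipschitz random-feature networks cannot approximate across graph sizes. Our bound applies at each size, needs no regularity, and covers all targets on one distribution.

**Lower bounds on width and measurements.** Loukas (2020a,b) uses communication complexity to bound the size of networks that solve specific graph problems or output the isomorphism class. A weighted-sum layer makes linear measurements of $A$, so query lower bounds are also relevant. Sun et al. (2019) treat triangle detection, among other problems, and Braverman et al. (2020) treat extreme eigenvalues.

The closest result is that of Kacham and Woodruff (2023). They show that recovering a planted low-rank matrix from $n^{2-\varepsilon}$ noisy linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds. We obtain this number of rounds for every balanced invariant of an unplanted Gaussian matrix, with exact measurements.

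**Revealment.** The idea that an algorithm which rarely reads any given coordinate learns little is due to Schramm and Steif (2010) and O'Donnell et al. (2005). Their inequalities involve the Fourier degree or the influences of the target. Some such dependence is necessary, since there are balanced functions that can be computed while reading each bit with probability about $N^{-1/2}$, where $N$ is the number of bits (Benjamini et al., 2005).

We use a matrix-valued revealment, conditioned on the input, and pay for the number of rounds instead. Lemma 2 below is a standard Littlewood–Paley estimate, proved by Khasminskii's moment argument. Smoothing the top eigenvalue by a matrix exponential is familiar from matrix concentration (Ahlswede and Winter, 2002; Tropp, 2012).

## 3 Preliminaries and notations

Logarithms are natural, and $C,C_0,C_1,\dots$ are absolute constants. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For vector-valued $f$, $\operatorname{Var}f=\mathbb E|f-\mathbb Ef|^2$. All maps are Borel measurable.

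Let $n\ge5$. Let $\mathcal H_n$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums, with inner product $\sum_{i<j}Z_{ij}Z'_{ij}$. Its dimension is $N=n(n-3)/2$.

**Definition 1 (Gaussian regular graph).** This is the weighted graph with adjacency matrix
$$A=\tfrac12(\mathbf 1\mathbf 1^T-I)+\tfrac1nZ,$$
where $Z$ is a standard Gaussian vector of $\mathcal H_n$.

Every node has weighted degree $(n-1)/2$. With probability $1-e^{-\Omega(n^2)}$ all edge weights lie in $(0,1)$. Up to this error, we are therefore in the compact setting of Proposition 1 of Puny et al.

**Definition 2 (Target).** A target is a map $f$ from adjacency matrices to the unit ball of a Euclidean space such that $f(PAP^T)=\rho(P)f(A)$ for all permutation matrices $P$, where $\rho$ is an orthogonal representation. A *balanced property* is an invariant target with values $\pm1$ and mean zero.

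After scaling, targets include bounded labels of graphs, of nodes and of node pairs. Every bounded function of the 2-FWL color histogram gives a target. An example of a balanced property is whether the weighted triangle count $\operatorname{tr}A^3$ exceeds its median.

We use two facts about symmetric $N\times N$ matrices.

* *Golden–Thompson:* $\operatorname{tr}(e^Xe^Y)\ge\operatorname{tr}e^{X+Y}$.
* *Matrix Bernstein* (Tropp, 2012, Theorem 1.4): if the $X_i$ are independent and centered, $\|X_i\|\le1$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then
$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge x\Big)\le2N\exp\Big(-\dfrac{x^2/2}{v+x/3}\Big).$$

## 4 Networks with global modules

**Definition 3 (Network).** A network of depth $L$ and width $w$ starts from random features $X^0=R$, independent of $A$. For $l=1,\dots,L$ it computes
$$y_i^l=\sum_jA_{ij}\,\psi^l_{ij}(X^{l-1})\in\mathbb R^w,\qquad X^l=\Phi^l(X^{l-1},y^l_1,\dots,y^l_n).\tag{1}$$
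Its output $\hat f$ is a function of $X^L$. The maps $\psi^l_{ij}$ and $\Phi^l$, the output map, and the dimensions of the $X^l$ are arbitrary.

**What is covered.** The layer of Puny et al. is $X\mapsto[X,\mathrm{LRGA}(X),\mathrm{GNN}(X)]$, where
$$\mathrm{LRGA}(X)=\Big[\tfrac1{\eta(X)}m_1(X)\,m_2(X)^Tm_3(X),\ m_4(X)\Big],\qquad \eta(X)=\tfrac1n\mathbf 1^Tm_1(X)\,m_2(X)^T\mathbf 1,$$
and the $m_i$ are node-wise MLPs. LRGA does not read $A$, so it can be absorbed into $\Phi^l$, whatever its rank. The same holds for virtual nodes and for softmax attention on node features.

The sum in (1) covers the edge-weighted forms of GCN, GIN and mean aggregation. It also covers gates and neighborhood attention whose numerator and denominator are edge-weighted sums, at twice the width. Any way of combining $T$ forward passes is a network of width $Tw$.

**What is not covered.** Messages must be linear in the edge weight. Without this restriction, one channel would compute the nonconstant invariant $\sum_{ij}A_{ij}^2$.

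## 5 Theoretical Analysis

We first record what these networks can fit, and then bound what they can predict.

### 5.1 Universality and interpolation

**Proposition 1.** *Let $f$ be a target.*

*(a) If $Lw\ge n$, some network of depth $L$ and width $w$ outputs $f(A)$ almost surely, for every $A$.*

*(b) For any finite set of graphs, some network of depth one and width one outputs $f(A)$ almost surely on these graphs and on all their relabelings.*

*Proof.* Let $R$ have independent uniform entries in $[-1,1]$. For (a), take $R$ of size $n\times n$, compute $AR$ in batches of $w$ columns, and recover $A=(AR)R^{-1}$. For (b), take one column. If $A\ne A'$ then $AR\ne A'R$ almost surely, so $(R,AR)$ identifies $A$ within any finite set. ∎

By (a), a near-linear bound on width requires a restriction on depth. By (b), with exact arithmetic, it requires an infinite family of graphs on $n$ nodes. This is why we use real weights.

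### 5.2 Narrow networks predict no target

**Theorem 1.** *Let $A$ be a Gaussian regular graph. Every network of depth $L$ and width $w$, and every target $f$, satisfy*
$$\mathbb E|\hat f-f(A)|^2\ \ge\ \operatorname{Var}f(A)-\Delta,\qquad \Delta=(CL\log^5n)^L\,\frac wn .$$

For fixed $\varepsilon>0$, we have $\Delta\to0$ when $w\le n^{1-\varepsilon}$ and $L=o(\log n/\log\log n)$. Networks in this range can fit every finite training set, by Proposition 1(b). Yet their test error is asymptotically no better than that of a constant.

**Corollary 1.** *In the setting of Theorem 1:*

*(a) Every balanced property is predicted correctly with probability at most $\frac12+\frac12\sqrt\Delta$.*

*(b) If $\hat f\in[-1,1]$ and the expected output $F(A)=\mathbb E_R\hat f$ is invariant, then $\operatorname{Var}F(A)\le\sqrt\Delta$.*

*Proof.* For (a), let $\hat f\in\{\pm1\}$ and $\theta=\mathbb E[\hat ff]$. The output $\theta\hat f$ has squared error $1-\theta^2$, so $\theta^2\le\Delta$.

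For (b), let $v=\operatorname{Var}F=\operatorname{Cov}(\hat f,F)$. On the target $F$, the output $\mathbb EF+v(\hat f-\mathbb EF)$ has squared error at most $v-v^2$. So $v^2\le\Delta$. ∎

Part (b) concerns the invariance in expectation proved by Puny et al. For a narrow, shallow network on these graphs, the resulting invariant is nearly constant.

### 5.3 Proof of Theorem 1

The proof has four parts: (i) we replace the network by a symmetric scheme of linear measurements; (ii) we bound what a scheme learns in terms of its revealment; (iii) we bound the revealment in terms of what schemes with one round fewer can learn; and (iv) we iterate.

**Part (i).** Let $Z$ be a standard Gaussian vector in $\mathbb R^N$, with $N\ge5$. Let $\mathcal G$ be a finite group of orthogonal matrices that acts irreducibly on $\mathbb R^N$.

**Definition 4 (Scheme).** Let $Q\ge1$. An $(L,Q)$-scheme consists of a seed $\omega$, independent of $Z$, and orthogonal projections
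$$0=\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_L$$
of rank at most $Q$, where $\Pi_l$ is a function of $(\omega,\Pi_1Z,\dots,\Pi_{l-1}Z)$. We put $\mathcal F_l=\sigma(\omega,\Pi_1Z,\dots,\Pi_lZ)$.

The scheme is *symmetric* if, for all $z$ and all $g\in\mathcal G$, the sequences $(\Pi_l(\omega,gz))_l$ and $(g\Pi_l(\omega,z)g^{-1})_l$ have the same law.

Orthogonal components of a standard Gaussian are independent. By induction on $l$, it follows that $(I-\Pi_l)Z$ is standard Gaussian on $\ker\Pi_l$, conditionally on $\mathcal F_l$.

**Proposition 2.** *For every symmetric $(L,Q)$-scheme and every vector-valued $f$ with $|f|\le1$,*
$$\operatorname{Var}\mathbb E[f(Z)\mid\mathcal F_L]\le(C_0L\log^5N)^L\,\frac QN .$$

We first deduce Theorem 1 from this proposition.

The group $S_n$ acts irreducibly on $\mathcal H_n$. Indeed, the space of functions on unordered pairs of nodes has a three-dimensional commutant, because two pairs meet in 0, 1 or 2 nodes. This space is the orthogonal sum of three nonzero invariant subspaces: the constants, the functions $a_i+a_j$ with $\sum_ia_i=0$, and $\mathcal H_n$. So none of the three splits further.

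Given the past, a layer (1) evaluates $nw$ known affine functions of $Z$. Hence a network defines an $(L,Lnw)$-scheme with seed $R$, and $\hat f$ is $\mathcal F_L$-measurable. Regarding $f$ as a function of $Z$, we get
$$\mathbb E|\hat f-f|^2\ge\operatorname{Var}f-\operatorname{Var}\mathbb E[f\mid\mathcal F_L].$$

To make the scheme symmetric, add a uniform element $g\in\mathcal G$ to the seed and use the projections $g\Pi_l(\omega,g^{-1}Z)g^{-1}$. The vector $Z'=g^{-1}Z$ is standard Gaussian and independent of $(\omega,g)$. Moreover,
$$f(Z)-\mathbb Ef=\rho(g)\big(f(Z')-\mathbb Ef\big).$$
So this change preserves $\operatorname{Var}\mathbb E[f\mid\mathcal F_L]$.

Theorem 1 now follows from Proposition 2, since $Q/N\le5Lw/n\le5^Lw/n$ and $\log N\le2\log n$.

**Part (ii).** Let $P_tf(z)=\mathbb Ef(e^{-t}z+\sqrt{1-e^{-2t}}\,Z)$ be the Ornstein–Uhlenbeck semigroup. It multiplies the Hermite component of degree $a$ by $e^{-ta}$, and it satisfies $\operatorname{Var}f=2\int_0^\infty\mathbb E|\nabla P_tf|^2dt$.

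The next lemma says that, up to a factor $L$, a scheme explains only the part of this integral that lies in the directions it measures.

**Lemma 1.** *For every $L$-round scheme and every square-integrable $f$,*
$$\operatorname{Var}\mathbb E[f\mid\mathcal F_L]\le2L\int_0^\infty\mathbb E\,|\Pi_L\nabla P_tf(Z)|^2\,dt .$$

*Proof.* Condition on the seed, and treat the coordinates of $f$ separately. The square roots of both sides are seminorms bounded by a multiple of the $L^2$ norm $\|f\|_2$. We may therefore assume that $f$ is a polynomial with mean zero.

Conditionally on $\mathcal F_l$, any function of $Z$ in $L^2$ has a Hermite expansion in $(I-\Pi_l)Z$. Let $\mathcal N_l$ be the operator that multiplies the component of degree $b$ by $b$. Define
$$f_l=\int_0^\infty2\mathcal N_le^{-t\mathcal N_l}P_tf\,dt .$$
Only degrees up to $\deg f$ occur, and $\|P_tf\|_2\le e^{-t}\|f\|_2$, so the integral converges in $L^2$.

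Since $P_t=e^{-t\mathcal N_0}$, we have $f_0=f$. Since $\mathcal N_L$ removes the conditionally constant component, we have $\mathbb E[f_L\mid\mathcal F_L]=0$. Thus
$$\|\mathbb E[f\mid\mathcal F_L]\|_2^2\le\|f_0-f_L\|_2^2\le L\sum_{l=1}^L\|f_{l-1}-f_l\|_2^2.\tag{2}$$

Fix $l$. Conditionally on $\mathcal F_{l-1}$, the vectors $u=(\Pi_l-\Pi_{l-1})Z$ and $v=(I-\Pi_l)Z$ are independent standard Gaussians on fixed subspaces. For $a\ge b\ge0$, let $H_{ab}$ extract the conditional Hermite component of degree $a-b$ in $u$ and degree $b$ in $v$.

The $H_{ab}$ are mutually orthogonal projections of $L^2$ that sum to the identity. On the range of $H_{ab}$ we have $\mathcal N_{l-1}=a$ and $\mathcal N_l=b$. For a polynomial $p$, the Hermite formula for the gradient in $u$ gives
$$\sum_{a\ge b}(a-b)\|H_{ab}\,p\|_2^2=\mathbb E|(\Pi_l-\Pi_{l-1})\nabla p|^2.\tag{3}$$

By the definition of $f_l$,
$$H_{ab}(f_{l-1}-f_l)=\int_0^\infty2(ae^{-ta}-be^{-tb})\,H_{ab}P_tf\,dt .$$
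The integrand vanishes when $a=b$. When $a>b$,
$$\int_0^\infty4(ae^{-ta}-be^{-tb})^2dt=\frac{2(a-b)^2}{a+b}\le2(a-b).$$
Apply Cauchy–Schwarz in $t$, sum over $a$ and $b$, and use (3). This gives
$$\|f_{l-1}-f_l\|_2^2\le2\int_0^\infty\mathbb E|(\Pi_l-\Pi_{l-1})\nabla P_tf|^2dt .$$
The projections $\Pi_l-\Pi_{l-1}$ are mutually orthogonal and sum to $\Pi_L$. Substituting in (2) completes the proof. ∎

**Lemma 2.** *If $|f|\le1$, then $\Gamma_f(z)=2\int_0^\infty|\nabla P_tf(z)|^2dt$ satisfies $\mathbb E\,e^{\Gamma_f(Z)/4}\le2$.*

The proof is in Appendix A. Define the *revealment* $\delta$ of an $l$-round scheme at the input $z$ by
$$M(z)=\mathbb E_\omega\Pi_l(\omega,z),\qquad\delta(z)=\|M(z)\|\in[0,1].$$
Averaging over the seed in Lemma 1 bounds the explained variance by $l\,\mathbb E[\delta\,\Gamma_f]$. Lemma 2 and Markov's inequality give $\mathbb E(\Gamma_f-4\log N)_+\le8/N$. Hence, whenever $|f|\le1$,
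$$\operatorname{Var}\mathbb E[f\mid\mathcal F_l]\le l\Big(4\log N\cdot\mathbb E\delta+\frac8N\Big).\tag{4}$$

**Part (iii).** Symmetry makes $\mathbb EM(Z)$ a multiple of the identity, of norm at most $Q/N$. An adaptive scheme could still favor directions that depend on the input. We show that, if it did, parallel copies of the scheme would find these directions one round earlier.

**Lemma 3.** *Suppose that $\operatorname{Var}\mathbb E[f\mid\mathcal F_{l-1}]\le KQ'/N$ for all $Q'$, all symmetric $(l-1,Q')$-schemes and all vector-valued $f$ with $|f|\le1$. Then every symmetric $(l,Q)$-scheme satisfies*
$$\mathbb E\delta\le C_1(K+1)\log^4N\cdot\frac QN .$$

*Proof.* Put $D=(241K\log^3N+6)\,Q/N$. Fix $\alpha\in(0,1]$ and set
$$\beta=\frac{4\log N}\alpha,\qquad k=\Big\lceil\frac{240\log^3N}\alpha\Big\rceil,\qquad B_\alpha=\{\alpha<\delta(Z)\le2\alpha\}.$$

*Estimating $M$.* Run $k$ copies of the scheme on the same input, with independent seeds, for $l-1$ rounds. Projecting onto the sums of their measured subspaces gives a symmetric $(l-1,kQ)$-scheme. Let $\mathcal F^*$ be its final $\sigma$-field.

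The projection $\Pi_l^{(i)}$ that copy $i$ would use next is $\mathcal F^*$-measurable. Hence so is $\hat M=\frac1k\sum_i\Pi^{(i)}_l$.

Given $Z$, the matrices $\Pi_l^{(i)}-M$ are independent and centered. They have norm at most one and second moment $M-M^2\preceq\delta I$. Since $1/\beta\le\alpha/4$, matrix Bernstein gives
$$\Pr\big(\|\hat M-M\|\ge1/\beta\ \big|\ Z\big)\le2Ne^{-k\alpha/(80\log^2N)}\le\frac2{N^2}\qquad\text{when }\delta(Z)\le2\alpha.\tag{5}$$

*A function that the copies predict.* For a symmetric matrix $X$, let $\Theta(X)=e^{\beta X/2}/\sqrt{\operatorname{tr}e^{\beta X}}$. This matrix is positive definite and has Frobenius norm one. Define
$$\varphi=\mathbf 1_{B_\alpha}\,\Theta(M),\qquad\hat\varphi=\mathbf 1_{\{\|\hat M\|\ge\alpha/2\}}\,\Theta(\hat M).$$
Then $\varphi$ is a function of $Z$ with $|\varphi|\le1$, the matrix $\hat\varphi$ is $\mathcal F^*$-measurable, and $\langle\varphi,\hat\varphi\rangle\ge0$.

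Suppose that $B_\alpha$ holds and $\|\hat M-M\|<1/\beta$. Then $\|\hat M\|\ge\alpha/2$. Also, $\beta(M+\hat M)/2$ dominates both $\beta M-I/2$ and $\beta\hat M-I/2$. Golden–Thompson and the monotonicity of $\operatorname{tr}\exp$ give
$$\langle\varphi,\hat\varphi\rangle\ge\frac{\operatorname{tr}e^{\beta(M+\hat M)/2}}{\sqrt{\operatorname{tr}e^{\beta M}\operatorname{tr}e^{\beta\hat M}}}\ge e^{-1/2}.$$
On the other hand, if $\delta\le\alpha/4$ and $\|\hat M-M\|<1/\beta$, then $\hat\varphi=0$. Using (5) in both cases, we obtain
$$\mathbb E\langle\varphi,\hat\varphi\rangle\ge\tfrac12\Pr(B_\alpha),\qquad\mathbb E|\hat\varphi|^2\le\Pr(\delta>\alpha/4)+\frac2{N^2}.\tag{6}$$

*Applying the hypothesis to this function.* Symmetry gives $M(gz)=gM(z)g^{-1}$, so the symmetric matrix $\mathbb E\varphi$ commutes with $\mathcal G$. Its eigenspaces are invariant. By irreducibility it is a multiple of $I$, and therefore
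$$|\mathbb E\varphi|^2=(\mathbb E\operatorname{tr}\varphi)^2/N .$$

We bound $\operatorname{tr}\varphi$ on $B_\alpha$. Since $\operatorname{tr}M\le Q$, at most $2Q/\alpha$ eigenvalues of $M$ exceed $\alpha/2$. By Cauchy–Schwarz, they contribute at most $\sqrt{2Q/\alpha}$. Each other eigenvalue contributes at most $e^{-\beta\alpha/4}=1/N$, because $\|M\|>\alpha$. Thus
$$(\operatorname{tr}\varphi)^2\le\big(\sqrt{2Q/\alpha}+1\big)^2\le6Q/\alpha .$$
The hypothesis of the lemma, applied to $\varphi$, now gives
$$\mathbb E\big|\mathbb E[\varphi\mid\mathcal F^*]\big|^2\le\frac{KkQ}N+\frac{6Q}{\alpha N}\le\frac D\alpha.\tag{7}$$

*Comparing the two bounds.* Let $s=\sup_{\alpha>0}\alpha\Pr(\delta>\alpha)$, which is at most one. We have $\mathbb E\langle\varphi,\hat\varphi\rangle=\mathbb E\langle\mathbb E[\varphi\mid\mathcal F^*],\hat\varphi\rangle$ and $2/N^2\le D/\alpha$. So (6), (7) and Cauchy–Schwarz give
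$$\alpha\Pr(B_\alpha)\le2\sqrt{D(4s+D)} .$$
This also holds for $\alpha>1$, where $B_\alpha$ is empty.

The event $\{\delta>\alpha\}$ is the union of the events $B_{2^j\alpha}$ over $j\ge0$. Summing gives $s\le4\sqrt{D(4s+D)}$, and hence $s\le65D$. Finally,
$$\mathbb E\delta=\int_0^1\Pr(\delta>\alpha)\,d\alpha\le\frac1N+65D\log N.\qquad∎$$

**Part (iv).** A scheme with no rounds explains no variance, so the hypothesis of Lemma 3 holds for $l=1$ with constant $K_0=0$. Suppose it holds for $l-1$ rounds with constant $K_{l-1}$. By Lemma 3 and (4), it then holds for $l$ rounds with
$$K_l=C_2\,l\log^5N\,(K_{l-1}+1).$$
Therefore $K_L+1\le(C_2L\log^5N+1)^L$. This proves Proposition 2 and Theorem 1. ∎

## 6 Tightness

The rate $w/n$ in Theorem 1 is attained. Moreover, the factor in front of it cannot be replaced by any fixed power of $\log n$, even with a constant that depends on the depth.

**Theorem 2.** *Let $A$ be a Gaussian regular graph.*

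*(a) There is an invariant $\pm1$-valued target $f$ such that, for every $1\le w\le n-3$, some network of depth one and width $w$ has squared error $\operatorname{Var}f-\Omega(w/n)$.*

*(b) Fix $c\ge1$. For all large $n$, some balanced property is computed with probability $1-o(1)$ by an LRGA-augmented RGNN with ReLU MLPs, $O(c^2)$ layers and message width at most $n/\log^cn$. No bound is claimed on its hidden dimension or attention rank.*

A layer of width $w$ can *read* any $w$ rows of $A$: the chosen nodes send distinct unit vectors, and all other nodes send zero. Both constructions use only this operation.

*Proof of (a).* Let $\xi=\sum_{i<j}Z_{ij}^2$ and $f=\operatorname{sign}(\xi-N)$. This target is a threshold of $\operatorname{tr}A^2$.

Read $w$ random rows. The elements of $\mathcal H_n$ that vanish on these rows form a copy of $\mathcal H_{n-w}$. So we learn the projection of $Z$ onto a subspace of dimension
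$$m=w(2n-3-w)/2\ge wn/2 .$$
Let $\zeta$ be the squared length of this projection. It has variance $2m$. By rotation invariance,
$$\operatorname{Cov}(f,\zeta)=\frac mN\,\mathbb E|\xi-N|=\Omega\big(m/\sqrt N\big).$$
The best affine function of $\zeta$ improves on the best constant by $\operatorname{Cov}(f,\zeta)^2/(2m)=\Omega(m/N)=\Omega(w/n)$. ∎

Part (b) is proved in Appendix B. Unusually heavy edges form rare trees of height $h$ and branching about $\sqrt{\log n}$. A network that samples any leaf of such a tree can climb to its root cheaply. So a sample of $n(\log n)^{1-h/2}$ nodes, up to a constant factor, finds all the roots. The set of roots does not depend on the sample.

## 7 Conclusions

On Gaussian regular graphs, let $w^*(n,L)$ be the least width at which a depth-$L$ network of the form (1) predicts some balanced property with probability $2/3$. For every sufficiently large fixed $L$ and all large $n$, we have shown that
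$$\frac n{(\log n)^{O(L)}}\ \le\ w^*(n,L)\ \le\ \frac n{(\log n)^{\Omega(\sqrt L)}}.$$
In this setting, copying the whole graph into the node features, as Puny et al. do, takes width $n$. This is within a polylogarithmic factor of the width needed for even the easiest balanced property.

We have not determined the exact power of the logarithm, or the tradeoff beyond depth $\log n/\log\log n$. We also leave open whether a similar theorem holds for unweighted random regular graphs with messages of bounded precision.

## A Proof of Lemma 2

Let $q_s=2|\nabla P_sf|^2$, and let $(Z_s)_{s\ge0}$ be the stationary Ornstein–Uhlenbeck process. Put $S=\int_0^\infty q_s(Z_s)\,ds$.

The identity $\nabla P_{2s}f=e^{-s}P_s\nabla P_sf$ and Jensen's inequality give $q_{2s}\le P_sq_s$. Hence
$$\Gamma_f(Z_0)=2\int_0^\infty q_{2s}(Z_0)\,ds\le2\,\mathbb E[S\mid Z_0].$$

Differentiating $s\mapsto P_{t-s}|P_sf|^2$ gives the pointwise bound
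$$\int_0^tP_{t-s}q_s\,ds=P_t|f|^2-|P_tf|^2\le1.\tag{8}$$

For an integer $p\ge1$,
$$\mathbb ES^p=p!\int_{s_1<\dots<s_p}\mathbb E\prod_{i=1}^pq_{s_i}(Z_{s_i})\,ds_1\cdots ds_p .$$
The process is Markov and reversible. So the conditional mean of $q_{s_1}(Z_{s_1})$ given $Z_{s_2},\dots,Z_{s_p}$ is $(P_{s_2-s_1}q_{s_1})(Z_{s_2})$. By (8), integrating out $s_1$ contributes a factor of at most one.

Repeat this for $s_2,\dots,s_{p-1}$. The last integral equals $\operatorname{Var}f\le1$. Thus $\mathbb ES^p\le p!$, and
$$\mathbb Ee^{\Gamma_f/4}\le\mathbb Ee^{S/2}\le\sum_{p\ge0}2^{-p}=2.\qquad∎$$

## B Proof of Theorem 2(b)

**Parameters.** Let $h=\lceil2c\rceil+3$, $\epsilon=1/(100(h+2))$ and $\lambda=\epsilon/3^{h+2}$. Asymptotic notation refers to $n\to\infty$ with $h$ fixed. Set
$$r=\lceil\sqrt{\log n}\,\rceil,\qquad\mu=n^{-\lambda/r},\qquad\pi=e^{-\mu}\mu^r/r!=n^{-\lambda-o(1)} .$$
The number $\mu$ is $n^{-o(1)}$, and it is eventually smaller than any fixed negative power of $\log n$. For $0\le j\le h$, define
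$$\gamma_j=n^{-3^{j+1}\lambda},\qquad p_0=\gamma_0,\qquad p_j=\pi\gamma_j\ \ (j\ge1),\qquad d_j=\mu/p_j .$$
For large $n$ we have $p_j\ge n^{-\epsilon}$ and $n^{2\lambda}\le d_j\le n^\epsilon$. Since $\sum_{i=0}^j(3^{i+1}+1)<3^{j+2}$, we also have
$$\gamma_{j+1}\prod_{i=0}^j2d_i\le1\qquad(0\le j<h).\tag{9}$$

**An equivariant set of nodes.** Cut an upper tail of the standard normal distribution into consecutive intervals $I_0,\dots,I_{h-1},J_0,\dots,J_h$. Here $I_j$ has mass $d_j/n$ and $J_j$ has mass $\gamma_j/n$.

The *color* of a pair $uv$ is the interval that contains $Z_{uv}$, if there is one. A pair of color $I_j$ is a *$j$-link*. A node is *$j$-marked* if it belongs to a pair of color $J_j$. Define the following sets.

* $U_0$ is the set of $0$-marked nodes.
* $V_{j+1}$ is the set of $(j+1)$-marked nodes with at least one $j$-link to $U_j$.
* $U_{j+1}\subseteq V_{j+1}$ consists of those nodes with exactly $r$ such links.

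A *chain* of $v\in U_h$ is a sequence $v=v_h,\dots,v_0$ such that $v_j\in U_j$ and $v_{j+1}v_j$ is a $j$-link. Each $v\in U_h$ has exactly $r^h$ chains. Let $U^*$ be the set of $v\in U_h$ whose chains end at $r^h$ distinct nodes.

**Lemma 4.** *With probability $1-o(1)$, the set $U^*$ is nonempty and the following hold for all $j<h$: every node has at most $2d_j$ $j$-links, $|U_j|\le2p_jn$, and $|V_{j+1}|\le3\mu\gamma_{j+1}n$.*

*Proof.* We first work in an *ideal model*, where the $2h+1$ colors are independent Erdős–Rényi graphs. The edge probability of each is the mass of its interval. Write $x\approx y$ for $x=(1\pm n^{-\Omega(1)})y$. All assertions below hold with probability $1-o(1)$.

By Chebyshev's inequality, the number of $j$-marked nodes is $\approx\gamma_jn$. In particular, $|U_0|\approx p_0n$.

Suppose that $|U_j|\approx p_jn$. The set $U_j$ is independent of the $j$-links and the $(j+1)$-marks. Since $p_j\le n^{-3\lambda}$, Markov's inequality shows that at most $n^{-2\lambda}\gamma_{j+1}n$ nodes of $U_j$ are $(j+1)$-marked. This is an $n^{-\Omega(1)}$ fraction of $p_{j+1}n$.

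The other $(j+1)$-marked nodes have independent $\mathrm{Bin}(|U_j|,d_j/n)$ numbers of $j$-links to $U_j$. Such a variable has mean $\approx\mu$. Since $r=n^{o(1)}$, it equals $r$ with probability $\approx\pi$. Chernoff's bound gives
$$|U_{j+1}|\approx p_{j+1}n,\qquad|V_{j+1}|\le2\mu\gamma_{j+1}n .$$

The union of all colors is a multigraph of maximum degree at most $n^{2\epsilon}$. Its expected number of cycles of length at most $2h$, including double edges, is $O(n^{4h\epsilon})$. So at most $n^{0.1}$ nodes lie within distance $h$ of such a cycle.

Chains are non-backtracking walks, because consecutive links have different colors. Two chains of $v$ with the same end therefore create such a cycle within distance $h$ of $v$. Hence $|U^*|\ge|U_h|-n^{0.1}\ge n^{0.9}$.

We now pass to the true model. Realize $Z$ as the projection onto $\mathcal H_n$ of an array $(W_{uv})_{u<v}$ of independent standard normals. The orthogonal complement of $\mathcal H_n$ has dimension $n$. By symmetry, each $W_{uv}-Z_{uv}$ is then a centered Gaussian of variance $2/(n-1)$. So all these differences are at most $n^{-0.45}$ in absolute value.

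A pair can thus have different colors under $W$ and $Z$ only if $W_{uv}$ lies within $n^{-0.45}$ of an endpoint of an interval. The normal density near these endpoints is at most $n^{\epsilon-1+o(1)}$. So this last event has probability at most $n^{-1.44}$, independently for each pair. Chernoff's bound gives the stated bounds on the numbers of links.

The coloring by $W$ can be coupled with the ideal model so that each pair disagrees with probability $O(n^{2\epsilon-2})$. The true and ideal colorings then differ on at most $n^{0.6}$ pairs. Membership in $U_j$, $V_j$ or $U^*$ can change only for nodes within distance $h$ of such a pair in the ideal multigraph. There are at most $n^{0.7}$ of these nodes. All the set sizes in our bounds are at least $n^{0.9}$, so the lemma follows. ∎

**The property.** Let $T=\max_{v\in U^*}\sum_uZ_{uv}^2$, with $T=0$ if $U^*$ is empty. This is an invariant. Its only possible atom is at $0$, and that atom has mass $o(1)$. So for large $n$ there is a number $\tau$ with $\Pr(T>\tau)=1/2$. Let $f=1$ if $T>\tau$, and $f=-1$ otherwise.

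**Finding $U^*$.** Let $w=\lceil2n\log n/r^h\rceil$. For large $n$,
$$4\mu n\le w\le n/\log^cn .$$
The procedure below gives up if a round would read more than $w$ rows. On the event of Lemma 4 this does not happen.

First read the rows of $w$ uniformly random nodes, and call those in $U_0$ *found*. Then, for $j=0,\dots,h-1$, do the following.

1. Read the rows of all nodes with a $j$-link to a found node of $U_j$. This takes at most $2d_j|U_j|\le4\mu n$ rows. Call the $(j+1)$-marked nodes among them *candidates*. All candidates lie in $V_{j+1}$.
2. In $j+1$ further rounds, read the rows of the nodes reached from the candidates by a $j$-link, then by a further $(j-1)$-link, and so on down to a $0$-link. By (9), each round takes at most $|V_{j+1}|\prod_{i\le j}2d_i\le3\mu n$ rows.
3. These rows determine which candidates lie in $U_{j+1}$. Call those found. When $j=h-1$, the rows also determine which of them lie in $U^*$.

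A node of $U^*$ is found whenever the initial sample contains an end of one of its chains. The sample misses all $r^h$ ends with probability at most $(1-r^h/n)^w\le n^{-2}$. By a union bound, with probability $1-o(1)$ the procedure finds all of $U^*$, reads its rows, and computes $f$. It uses $(h+1)(h+2)/2$ rounds.

**Realization with LRGA.** Give each node one random feature, uniform in $[-1,1]$. Use the order of these features to choose the initial sample and to assign unit vectors to the nodes whose rows are read.

In each round, the message matrix $H\in\{0,1\}^{n\times w}$ is then a measurable equivariant function of the current node features, and the aggregation appends $AH$ to those features. The final answer, written as a bit at every node, is also a function of this kind. It remains to implement such functions.

The law of the node features is permutation invariant. A bounded measurable equivariant map can therefore be approximated in $L^1$ by a continuous equivariant one: approximate it by any continuous map, and average over permutations.

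Segol and Lipman (2020) prove that node-wise ReLU MLPs, together with one layer that has access to the mean over all nodes, approximate every continuous equivariant map uniformly on a cube. LRGA supplies this mean. If $m_1$ and $m_2$ are constantly the first unit vector, then $\eta(X)=n$, and the first block of $\mathrm{LRGA}(X)$ is $\frac1n\mathbf 1\mathbf 1^Tm_3(X)$.

Finally, apply $x\mapsto\min(1,\max(0,3x-1))$ to each coordinate. The result equals the desired $0/1$ matrix exactly, outside an event of arbitrarily small probability.

Each round therefore takes two layers, one for the mean and one for the aggregation. The network has $O(h^2)=O(c^2)$ layers and message width $w$, and it outputs $f$ with probability $1-o(1)$. ∎
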